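\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\En}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Omt}{\tilde{\Omega}}
\newcommand{\oGamma}{\overline{\Gamma}}

\begin{document}

\title{Optimal Vector Contraction for Rademacher Complexity in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
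\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how large the Rademacher complexity of an $\bbR^K$-valued class composed with Lipschitz functions can be, given its coordinate classes. The answer is a formula involving the entropy numbers of boxes, and it is tight for every norm, every choice of coordinate classes, and every sample size. We also find, for every norm, the best bound in terms of the empirical complexities of the coordinates.
\end{abstract}

\section{Introduction}

Many generalization bounds are proved by estimating the Rademacher complexity of a class of losses \citep{bartlett2002}. For a class $\cG$ of real-valued functions on $\cX$, the empirical and worst-case Rademacher complexities are
\[
\Rad(\cG;x_{1:n})=\En_\eps\sup_{g\in\cG}\sum_{t=1}^n\eps_tg(x_t),
\qquad
\Rad_n(\cG)=\sup_{x_{1:n}}\Rad(\cG;x_{1:n}),
\]
where the $\eps_t$ are independent uniform signs. Contraction inequalities separate the loss from the predictor. Given a class $\cF$ and $L$-Lipschitz functions $\phi_1,\ldots,\phi_n$, they bound
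\[
\Rad(\phi\circ\cF;x_{1:n})=\En_\eps\sup_{f\in\cF}\sum_{t=1}^n\eps_t\phi_t(f(x_t))
\]
in terms of $\cF$ alone. For real-valued $\cF$ the bound is $L\cdot\Rad(\cF;x_{1:n})$ \citep{ledoux1991}.

When $\cF$ takes values in $\bbR^K$, with coordinate classes $\cF|_1,\ldots,\cF|_K$, the answer depends on the norm in which the $\phi_t$ are Lipschitz. For $\ell_2$, the inequality of \citet{maurer2016} gives the bound $\sqrt2L\sum_i\Rad(\cF|_i;x_{1:n})$, and \citet{zatarain2019} proved a version with $p$-stable multipliers for $1<p<2$. For $\ell_p$, \citet{foster2019} proved
\begin{equation}\label{eq:fr}
\Rad(\phi\circ\cF;x_{1:n})\le\Ot(L)\cdot\Big(\sum_{i=1}^K\Rad_n(\cF|_i)^{\frac{2p}{2+p}}\Big)^{\frac{2+p}{2p}},
\end{equation}
and for $\ell_\infty$ they obtained $\Ot(L\sqrt K)\max_i\Rad_n(\cF|_i)$. They also showed that $\sqrt K$ must be replaced by $K$ if empirical complexities are used. Related covering arguments for $\ell_\infty$ appear in \citet{lei2019} and \citet{attias2024}.

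These results leave open how large the left-hand side can be for a given norm and given coordinate classes. Comparison with an $\ell_p$ norm may lose a power of $K$. For instance, if $\cF$ predicts $D\times D$ matrices and the loss is Lipschitz in the spectral norm, then \eqref{eq:fr} and Maurer's inequality give a factor $D^2$, whereas the correct factor turns out to be $D^{3/2}$. Even for $\ell_\infty$, the factor $\sqrt K$ is loose when the complexities grow like a power of $n$ larger than $\sqrt n$.

In this note we answer the question up to logarithmic factors. Let $e_k(A)$ be the $k$th entropy number of a set $A$ in the given norm. We show that
\begin{equation}\label{eq:short}
\Rad(\phi\circ\cF;x_{1:n})\le\Ot(L)\cdot\max_{1\le k\le n}\;k\cdot e_k\Big(\prod_{i=1}^K\big[-\Rad_{\lfloor n/k\rfloor}(\cF|_i),\,\Rad_{\lfloor n/k\rfloor}(\cF|_i)\big]\Big),
\end{equation}
and that this is attained for \emph{every} norm, \emph{every} choice of coordinate classes, and \emph{every} $n$. When all coordinate classes equal $\cG$, the maximum has the following order.
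\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Norm on $\bbR^K$ & Maximum in \eqref{eq:short} & Largest ratio to $\Rad_n(\cG)$\\
\hline
$\ell_p$, $1\le p\le\infty$ & $K^{1+1/p}\,\Rad_{\lfloor n/K\rfloor}(\cG)$ & $K^{1/2+1/p}$\\
spectral norm, $K=D^2$ & $D^2\,\Rad_{\lfloor n/D\rfloor}(\cG)$ & $K^{3/4}$\\
injective norm of $q$-tensors, $K=D^q$ & $D\sqrt K\,\Rad_{\lfloor n/D\rfloor}(\cG)$ & $K^{1/2+1/(2q)}$\\
$\max_j|v_1+\cdots+v_j|$ & $K\,\Rad_n(\cG)$ & $K$\\
\hline
\end{tabular}
\end{center}
One simple consequence is that every norm admits the contraction factor $\Ot(\sqrt K\,\En\|g\|)$, where $g$ is a standard Gaussian vector. We also explain the gap between $\sqrt K$ and $K$ found by Foster and Rakhlin: for every norm, the best bound in terms of empirical complexities is the least concave majorant of the best bound in terms of worst-case complexities. We have not optimized the logarithmic factors, and for $\ell_\infty$ they are larger than those of \citet{foster2019}.

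\section{The contraction inequality for general norms}

We need some notation. Fix a norm $\|\cdot\|$ on $\bbR^K$. For a compact set $A$, define the (inner) entropy number
\[
e_k(A)=\max_{v_1,\ldots,v_{2^k}\in A}\;\min_{a\ne b}\|v_a-v_b\|.
\]
Thus $e_1(A)$ is the diameter, and $A$ is covered by fewer than $2^k$ closed balls of radius $e_k(A)$ centered in $A$. Conversely, a cover by fewer than $2^k$ balls of radius $\delta$ implies $e_k(A)\le2\delta$. For $a\in[0,\infty)^K$ let $B(a)=\prod_i[-a_i,a_i]$, and let $Q=[-1,1]^K$.

For $\cF\subseteq\{f:\cX\to\bbR^K\}$, let $r(m)$ be the vector with entries $r_i(m)=\Rad_m(\cF|_i)$. We assume throughout that the complexities of the coordinates are finite. Define
\[
\Theta_n(\cF)=\max_{km\le n}\;k\cdot e_k\big(B(r(m))\big),
\]
where $k$ and $m$ are positive integers. We write $\lambda=\log(16nK)$. The letters $C,c$ denote positive universal constants whose values may change, and $\Ot,\Omt$ hide universal constants and universal powers of $\lambda$.

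\begin{theorem}[Contraction inequality for general norms]\label{thm:main}
Let $\cF\subseteq\{f:\cX\to\bbR^K\}$, and let $\phi_1,\ldots,\phi_n:\bbR^K\to\bbR$ be $L$-Lipschitz with respect to $\|\cdot\|$. For every $x_{1:n}$,
\[
\Rad(\phi\circ\cF;x_{1:n})\le C\lambda^{12}\cdot L\cdot\Theta_n(\cF).
\]
\end{theorem}

\begin{proof}
As in \citet{srebro2010} and \citet{foster2019}, we pass from Rademacher complexity to sup-norm covers and back. The difference lies in how the covers of the coordinates are combined. Their Cartesian product is in general much too large. We show instead that a small random set of coordinates, drawn from a distribution adapted to the norm, determines the whole vector to the required accuracy (Lemma~\ref{lem:product}). Lemmas~\ref{lem:matrix}--\ref{lem:subgaussian} construct this distribution.

We begin with four standard tools. A set is called $\delta$-separated if its pairwise distances exceed $\delta$.

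\emph{Growth.} The sequence $\Rad_m(\cG)$ is nondecreasing and subadditive, and the values of $\cG$ at any point lie in an interval of length $2\Rad_1(\cG)$. Repeating each of $d$ points $\lfloor m/d\rfloor$ times and applying the Jensen and Khintchine inequalities gives
\begin{equation}\label{eq:growth}
\Rad_d(\cG)\le2\sqrt{d/m}\;\Rad_m(\cG)\qquad\text{for }d\le m.
\end{equation}

\emph{Chaining.} Let $m\le n$ and $h\ge1$. Suppose that $H\subseteq\bbR^m$ has Euclidean diameter at most $\beta$ and, for each power of two $s\le m$, a Euclidean cover of radius $\beta/\sqrt s$ and size at most $e^{hs}$. Then
\begin{equation}\label{eq:chaining}
\En\sup_{v\in H}\langle\eps,v\rangle\le C\lambda\beta\sqrt h.
\end{equation}
Indeed, each link of the chain contributes at most $C(\beta/\sqrt s)\sqrt{hs}$, and the final remainder contributes at most $\sqrt2\beta$.

\emph{Random covers.} Let $\cD$ be a symmetric convex set. Suppose that a random set $\mathcal C$ of size at most $M$ satisfies $\bbP(v\in\mathcal C+\cD)\ge1/2$ for each $v\in H$. Then $H$ is covered by at most $2M$ translates of $2\cD$. To see this, let $P\subseteq H$ be finite, with no two elements differing by a member of $2\cD$. Some realization of $\mathcal C+\cD$ contains at least half of $P$, so $|P|\le2M$. A maximal such $P$ gives the cover.

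\emph{Rademacher projection.} For $A\in\bbR^{K\times N}$ let $\ell(A)=(\En\|A\xi\|^2)^{1/2}$, where $\xi$ is uniform on $\{\pm1\}^N$. The inequality of \citet{pisier1980} states that for every norm on $\bbR^K$ and every $F:\{\pm1\}^N\to\bbR^K$,
\begin{equation}\label{eq:pisier}
\ell\big(\En[F(\xi)\xi^\top]\big)\le C\log(2K)\,\big(\En\|F(\xi)\|^2\big)^{1/2}.
\end{equation}
We also use that replacing $N$ random signs by standard Gaussians increases an expected supremum of linear functions by a factor of at most $C\sqrt{\log(2N)}$ \citep[Chapter 4]{ledoux1991}.

For $1\le k\le n$ and $a\in[0,\infty)^K$, put
\[
\tau_k(a)=\max_{1\le j\le k}\sqrt{j/k}\;e_j(B(a)).
\]
In the next four lemmas the norm is arbitrary, $k\le n$ is fixed, and $\tau=\tau_k(1,\ldots,1)$. In particular,
\begin{equation}\label{eq:tau}
e_j(Q)\le\tau\sqrt{k/j}\quad\text{for }j\le k,\qquad\text{and}\qquad\|v\|\le\tau\sqrt k\,\|v\|_\infty.
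\end{equation}

\begin{lemma}\label{lem:matrix}
For $1\le N\le k$, the set $Q_N=[-1,1]^{K\times N}$ has a cover in the norm $\ell$ of radius $C\lambda^{3/2}N\tau$ and size at most $\exp(C\lambda^3k)$.
\end{lemma}
\begin{proof}
Let $j=\lceil k/N\rceil$ and $b=\sqrt{2N\lambda}$. By \eqref{eq:tau} there is a map $\psi:\bbR^K\to bQ$ that takes at most $2^j$ values, vanishes outside $bQ$, and satisfies $\|v-\psi(v)\|\le b\sqrt N\tau$ on $bQ$. Let $A\in Q_N$. Hoeffding's inequality gives $\bbP(A\xi\notin bQ)\le2Ke^{-\lambda}\le1/k$, and $\|A\xi\|\le N\tau\sqrt k$ always. Hence
\[
\En\|A\xi-\psi(A\xi)\|^2\le(2\lambda+1)N^2\tau^2.
\]
Put $A'=\En[\psi(A\xi)\xi^\top]$. Since $A=\En[A\xi\xi^\top]$, inequality \eqref{eq:pisier} gives $\ell(A-A')\le\rho$, where $\rho=C\lambda^{3/2}N\tau$.

We approximate $A'$ by Maurey's empirical method \citep{pisier1981}. Draw $M=\lceil256N\lambda^2\rceil$ independent copies of $\xi$, and let $\widehat A=\frac1M\sum_{l=1}^M\psi(A\xi_l)\xi_l^\top$. The summands have entries in $[-b,b]$, so $A'-\widehat A\in\frac18Q_N$ with probability at least $1-2KNe^{-\lambda}\ge1/2$. For fixed $\xi_1,\ldots,\xi_M$, the matrix $\widehat A$ takes at most $2^{jM}$ values as $A$ varies. This is a random cover with $\cD=\frac18Q_N+\{\ell\le\rho\}$. Since $jN\le2k$, there is therefore a set $P$ with $\log|P|\le C\lambda^2k$ and
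\[
Q_N\subseteq P+\tfrac14Q_N+\{\ell\le2\rho\}.
\]
Iterating this inclusion $s=\lceil\lambda\rceil$ times covers $Q_N$ by $|P|^s$ translates of $4^{-s}Q_N+\{\ell\le3\rho\}$. On $4^{-s}Q_N$ we have $\ell\le4^{-s}N\tau\sqrt k\le N\tau$.
\end{proof}

The next lemma encodes arbitrarily many vectors with $\Ot(k)$ bits in total, provided that their squares sum to at most one in each coordinate. The telescoping in its proof is that of multilevel Monte Carlo \citep{heinrich1998}.

\begin{lemma}\label{lem:columns}
Let $\cZ_R$ be the set of $K\times R$ matrices whose rows have Euclidean norm at most $1$. Measure a matrix $Z$ by the average $\frac1R\sum_{a=1}^R\|Z_a\|$ of the norms of its columns. For every $R\ge1$, the set $\cZ_R$ has a cover of radius $C\lambda^{7/2}\tau$ and size at most $\exp(C\lambda^4k)$.
\end{lemma}
\begin{proof}
Let $g_1,g_2,\ldots$ be independent standard Gaussian vectors in $\bbR^R$, and let $M_N=\frac1N\sum_{l\le N}g_lg_l^\top$. Let $U_N$ and $V_N$ be the $R\times N$ matrices with columns $(g_l+g_{N+l})/\sqrt2$ and $(g_l-g_{N+l})/\sqrt2$, respectively. These two matrices are independent and standard Gaussian, and
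\[
M_N-M_{2N}=\frac1{2N}\big(U_NV_N^\top+V_NU_N^\top\big).
\]
If $N_*$ is the least power of two with $N_*\ge k$, it follows that
\begin{equation}\label{eq:telescope}
Z=(Zg_1)g_1^\top-\sum_{N}\frac{(ZU_N)V_N^\top+(ZV_N)U_N^\top}{2N}+Z(I-M_{N_*}),
\end{equation}
where the sum is over powers of two $N<N_*$.

Fix $Z\in\cZ_R$. The matrices $Zg_1$, $ZU_N$ and $ZV_N$ have at most $4Kk$ entries in total, each a centered Gaussian of variance at most $1$. With probability at least $3/4$, all these entries are at most $b=2\sqrt\lambda$ in absolute value. Call this event $\mathcal E$. Define $\widehat Z$ by deleting the last term of \eqref{eq:telescope} and replacing each of these matrices by a nearest element of the cover from Lemma~\ref{lem:matrix}, scaled by $b$. For fixed Gaussian vectors, $\widehat Z$ takes at most $\exp(C\lambda^4k)$ values as $Z$ varies.

Consider the error in a fixed column. The rounding error $E$ of $ZU_N$ is a function of $U_N$, and $\ell(E)\le Cb\lambda^{3/2}N\tau$ when $ZU_N\in bQ_N$. It is multiplied by a column of $V_N^\top$, which is a standard Gaussian vector independent of $E$. After division by $2N$, its expected contribution on $\mathcal E$ is thus at most $C\sqrt\lambda\cdot b\lambda^{3/2}\tau$. The same holds for $ZV_N$. The first term of \eqref{eq:telescope} contributes at most $Cb\lambda^{3/2}\tau$. Each entry of the last term is an average of $N_*$ independent centered variables of bounded subexponential norm. By Bernstein's inequality, each of its columns has expected sup norm at most $C\lambda/\sqrt k$, and so expected norm at most $C\lambda\tau$ by \eqref{eq:tau}.

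Summing over $N$ and averaging over the columns, the expected error on $\mathcal E$ is at most $C\lambda^{7/2}\tau$. Markov's inequality now gives a random cover, and hence a cover.
\end{proof}

\begin{lemma}\label{lem:weights}
There are weights $w_i>0$ with $\sum_iw_i\le C\lambda^5k$, and a number $0<\delta\le C\lambda^4\tau$, with the following property. For every $s\ge1$, each $\delta$-separated subset of
\[
W_s=\Big\{v\in Q:\sum_iw_iv_i^2\le s\Big\}
\]
has at most $e^{6s}$ elements.
\end{lemma}
\begin{proof}
Let $\rho$ and $e^h$ be the radius and the size bound in Lemma~\ref{lem:columns}, with $h\ge1$, and set $\delta=4\sqrt\lambda\rho$. For a probability vector $\mu$, write $W(\mu,R)=\{v\in Q:\sum_i\mu_iv_i^2\le1/R\}$. We claim that for each integer $R\ge1$ there is a probability vector $\mu^R$ such that $\delta$-separated subsets of $W(\mu^R,R)$ have at most $4e^{2h/R}$ elements.

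Suppose not, and for every $\mu$ fix a $\delta$-separated set $P(\mu)\subseteq W(\mu,R)$ of size $M=\lfloor4e^{2h/R}\rfloor+1$. Form sequences $z_1,\ldots,z_R$ by multiplicative weights: given $z_1,\ldots,z_{a-1}$, choose $z_a$ from $P(\mu)$, where $\mu_i\propto\exp(\sum_{l<a}z_{l,i}^2)$. There are $M^R$ such sequences. Since $e^u\le1+2u$ on $[0,1]$, each step multiplies $\sum_i\exp(\sum_lz_{l,i}^2)$ by at most $1+2/R$. Thus $\sum_{a}z_{a,i}^2\le2+\log K\le\lambda$ for every $i$, and the matrix with columns $z_a$ belongs to $\sqrt\lambda\cZ_R$.

By Lemma~\ref{lem:columns}, at most $e^h$ balls of radius $\delta/4$ cover all these matrices. If a sequence lies in the ball with center $Y$, then $\|z_a-Y_a\|\le\delta/2$ for at least $R/2$ indices $a$. At each such index, $z_a$ is determined by $Y$ and the preceding terms. A ball therefore contains at most $2^RM^{R/2}$ sequences. This gives $M^R\le e^h2^RM^{R/2}$, that is, $M\le4e^{2h/R}$. The contradiction proves the claim.

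Let $R_*$ be the least power of two with $R_*\ge h$, and set $w_i=1/K+R_*\sum_R\mu_i^R$, where the sum is over powers of two $R\le R_*$. The weights have total mass at most $C\lambda^5k$. If $1\le s\le R_*$, choose a power of two $R\in(R_*/(2s),R_*/s]$, and otherwise choose $R=1$. In both cases $W_s\subseteq W(\mu^R,R)$ and $4e^{2h/R}\le4e^{4s}\le e^{6s}$.
\end{proof}

\begin{lemma}\label{lem:subgaussian}
There are numbers $p_i>0$ with $\sum_ip_i\le C\lambda^6k$ such that every random vector $Y\in Q$ with
\begin{equation}\label{eq:mgf}
\En e^{\langle\theta,Y\rangle}\le\exp\Big(\sum_i\theta_i^2/p_i\Big)\qquad\text{for all }\theta\in\bbR^K
\end{equation}
satisfies $\bbP(\|Y\|>C\lambda^5\tau)\le1/(4n)$.
\end{lemma}
\begin{proof}
Take $w$ and $\delta$ from Lemma~\ref{lem:weights}, and set $p=52\lambda w$. If $Y'\in Q$ satisfies \eqref{eq:mgf}, the choice $\theta_i=p_iy_i/2$ shows that $\bbP(Y'=y)\le\exp(-13\lambda\sum_iw_iy_i^2)$. If in addition $Y'$ takes at most $2e^{12s}$ values, then
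\begin{equation}\label{eq:few}
\bbP(Y'\notin W_s)\le2e^{12s-13\lambda s}\le2e^{-\lambda s}.
\end{equation}

Let $s_0\ge1$ be the least power of two with $s_0\ge\sum_iw_i$, so that $W_{s_0}=Q$, and put $Y_{s_0}=Y$. For $s=s_0,s_0/2,\ldots,2$, partition $Q$ into $Q\setminus W_s$ and at most $e^{6s}$ further cells, each of the latter contained in a ball of radius $\delta$. Let $Y_{s/2}$ be the conditional expectation of $Y_s$ given its cell. Then $Y_{s/2}$ lies in $Q$, takes at most $2e^{6s}$ values, and satisfies \eqref{eq:mgf} by Jensen's inequality. Moreover, $\|Y_s-Y_{s/2}\|\le2\delta$ whenever $Y_s\in W_s$.

By \eqref{eq:few}, the events $Y_s\in W_s$ for $s=s_0,\ldots,2,1$ hold simultaneously with probability at least $1-4e^{-\lambda}\ge1-1/(4n)$. Every $v\in W_1$ has $\|v\|\le e^6\delta$, since otherwise the segment $[-v,v]\subseteq W_1$ would violate Lemma~\ref{lem:weights}. On these events, $\|Y\|\le2\delta\log_2s_0+e^6\delta\le C\lambda^5\tau$.
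\end{proof}

We can now combine covers of the coordinates. The resampling step below is in the spirit of the packing argument of \citet{haussler1995}.

\begin{lemma}\label{lem:product}
Let $V_i\subseteq[-a_i,a_i]^n$ have at most $e^h$ elements for $i=1,\ldots,K$, where $h\ge1$. View $v\in\prod_iV_i$ as a sequence $v(1),\ldots,v(n)\in\bbR^K$, with norm $\max_t\|v(t)\|$. For every $k\le n$, the set $\prod_iV_i$ has a cover of radius $C\lambda^5\tau_k(a)$ and size at most $\exp(C\lambda^6kh)$.
\end{lemma}
\begin{proof}
After deleting the coordinates with $a_i=0$ and rescaling the others, we may assume that $a=(1,\ldots,1)$. Take $p$ from Lemma~\ref{lem:subgaussian}, and let $\Delta=C\lambda^5\tau$ be the threshold there. It suffices to bound the size of a $2\Delta$-separated set $P\subseteq\prod_iV_i$.

Let $S$ contain each $i$ independently with probability $\min\{1,p_i\}$. Draw $v$ uniformly from $P$, independently of $S$. Then draw $v'$ uniformly among the elements of $P$ with $v_i'=v_i$ for all $i\in S$. Given $S$, the element $v'$ is uniform on $P$, so it too is independent of $S$.

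Fix $t$. We check that $Y=(v(t)-v'(t))/2$ satisfies \eqref{eq:mgf}. Given $\theta$, let $I=\{i:p_i<1,\ |\theta_i|\le p_i\}$. For $i\notin I$ we have $\theta_iY_i\le\theta_i^2/p_i$, because either $Y_i=0$ or $|\theta_i|>p_i$. For $i\in I$ let $\zeta_i=1-\mathbf 1\{i\in S\}/p_i$. These variables are independent and centered, with $|\theta_i\zeta_i|\le1$ and $\En\zeta_i^2\le1/p_i$, and $Y_i=\zeta_iY_i$. By Cauchy--Schwarz and the bound $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\En e^{\sum_I\theta_iY_i}
\le\Big(\En e^{\sum_I\theta_i\zeta_iv_i(t)}\Big)^{1/2}\Big(\En e^{-\sum_I\theta_i\zeta_iv_i'(t)}\Big)^{1/2}
\le\exp\Big(\sum_{i\in I}\theta_i^2/p_i\Big).
\]
This proves \eqref{eq:mgf}. Lemma~\ref{lem:subgaussian} and a union bound over $t$ give $\bbP(v=v')\ge3/4$.

On the other hand, $\bbP(v=v'\mid S)$ is the number of distinct restrictions of $P$ to the coordinates in $S$, divided by $|P|$. It is therefore at most $e^{h|S|}/|P|$. Since $|S|\le4\sum_ip_i$ with probability at least $3/4$, we conclude that $|P|\le2\exp(4h\sum_ip_i)$.
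\end{proof}

It remains to cover a single coordinate class. We use a strong form of shattering, which will also be needed for the lower bound. Set $\eta=1/(200n)$. For $\gamma>0$, say that $\cG$ \emph{has a $(d,\gamma)$-cube} if there are points $x_1,\ldots,x_d$ and numbers $a_t^\pm$ with $a_t^+-a_t^-\ge2\gamma$ such that
\[
\forall\sigma\in\{+,-\}^d\;\;\exists g\in\cG\;\;\forall t\le d:\quad|g(x_t)-a_t^{\sigma_t}|\le\eta\gamma.
\]
The next lemma uses the counting argument of \citet{alon1997}; see \citet{guermeur2007} for a related variant.

\begin{lemma}\label{lem:scalar}
Suppose that $\cG$ has no $(d,\gamma)$-cube, and that its values at each point lie in an interval of length $2n\gamma$. On any sample of size at most $n$, the class $\cG$ has a sup-norm cover of radius $4\gamma$ and size at most $\exp(C\lambda^2d)$.
\end{lemma}
\begin{proof}
Take a $4\gamma$-separated set of restrictions to the sample, and round all entries to multiples of $\eta\gamma$. Any two members of the resulting set $P$ differ by at least $2\gamma$ at some position. Consider triples $(t,a^-,a^+)$, where $a^\pm$ are rounded values occurring at position $t$ and $a^+-a^-\ge2\gamma$. There are at most $u=e^{C\lambda}$ of them. For $P'\subseteq P$, let $\nu(P')$ count the sets of triples with distinct positions, including the empty set, for which $P'$ realizes every combination of the listed values. By assumption, $\nu(P)\le(u+1)^d$.

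If $|P'|\ge2$, form at least $|P'|/3$ disjoint pairs in $P'$. One triple $(t,a^-,a^+)$ distinguishes at least $|P'|/(3u)$ of the pairs, so both sets $P^\pm=\{v\in P':v_t=a^\pm\}$ have at least that size. A set counted for $P^+$ or $P^-$ is counted for $P'$ and does not involve $t$. A set counted for both can also be extended by $(t,a^-,a^+)$. Hence $\nu(P')\ge\nu(P^+)+\nu(P^-)$. By induction, $|P|\ge(3u)^j$ implies $\nu(P)\ge2^j$. Therefore $\log|P|\le(1+d\log_2(u+1))\log(3u)\le C\lambda^2d$.
\end{proof}

We now finish the proof of the theorem. Assume $L=1$ and write $\Theta=\Theta_n(\cF)$. Applying \eqref{eq:growth} with $m=\lfloor n/j\rfloor$ gives
\begin{equation}\label{eq:profile}
e_j(B(r(d)))\le3\Theta\sqrt{\frac d{jn}}\qquad\text{whenever }jd\le n.
\end{equation}
A class with a $(d,\gamma)$-cube has $\Rad_d\ge(1-\eta)d\gamma$. So for $d\le n$, Lemma~\ref{lem:scalar} applies to $\cF|_i$ with $\gamma=2r_i(d)/d$. It gives a cover on $x_{1:n}$ of radius $8r_i(d)/d$ and size at most $\exp(C\lambda^2d)$. (If $r_i(d)=0$, the class is a single function.) Let $f^d$ be the result of rounding each coordinate of $f$ to this cover, and let $f^{1/2}$ be one fixed member of $\cF$, the same for all $f$.

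For a power of two $s\le n$, write
\begin{equation}\label{eq:levels}
f=f^{1/2}+\sum_{d=1,2,4,\ldots,s}\big(f^d-f^{d/2}\big)+(f-f^s)
\end{equation}
on the sample. The $i$th coordinate of $f^d-f^{d/2}$ ranges over at most $\exp(C\lambda^2d)$ sequences, each bounded by $a_i=24r_i(d)/d$. With $k=s/d$, inequality \eqref{eq:profile} gives $\tau_k(a)\le C\Theta/\sqrt{sn}$. By Lemma~\ref{lem:product}, these increments have a cover of radius $C\lambda^5\Theta/\sqrt{sn}$ and size at most $\exp(C\lambda^8s)$. At each sample point, the remainder $f-f^s$ has norm at most $(8/s)\,e_1(B(r(s)))\le C\Theta/\sqrt{sn}$.

Adding these covers and applying the $\phi_t$, we obtain a Euclidean cover of $\{(\phi_t(f(x_t)))_{t\le n}:f\in\cF\}$ of radius $C\lambda^6\Theta/\sqrt s$ and size at most $\exp(C\lambda^9s)$. This set has diameter at most $\sqrt n\,e_1(B(r(1)))\le3\Theta$. The theorem follows from \eqref{eq:chaining}.
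\end{proof}

\subsection{Optimality}

Theorem~\ref{thm:main} is tight for whichever coordinate classes one starts with, so any improvement beyond logarithms must use relations between the coordinates or further properties of the $\phi_t$. Given real-valued classes $\cG_i$ on sets $\cX_i$, their \emph{product} is the class of all maps
\[
(z_1,\ldots,z_K)\mapsto(g_1(z_1),\ldots,g_K(z_K)),\qquad g_i\in\cG_i,
\]
on $\prod_i\cX_i$. Its $i$th coordinate has the same worst-case complexities as $\cG_i$.

\begin{theorem}\label{thm:lower}
Let $\cF$ be the product of arbitrary classes $\cG_1,\ldots,\cG_K$. For every norm and every $n$, there are a sample $x_{1:n}$ and $1$-Lipschitz functions $\phi_1,\ldots,\phi_n$ with
\[
\Rad(\phi\circ\cF;x_{1:n})\ge c\lambda^{-4}\,\Theta_n(\cF).
\]
\end{theorem}
\begin{proof}
Assume that $\Theta=\Theta_n(\cF)>0$, and fix $k,m$ attaining the maximum that defines it.

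We first find a cube in each class. Suppose that, for some $\beta>0$, the class $\cG_i$ has no $(d,\beta/\sqrt{dm})$-cube for any power of two $d\le m$. The case $d=1$ confines its values at each point to an interval of length $2\beta/\sqrt m$. Lemma~\ref{lem:scalar} then applies for every such $d$, and \eqref{eq:chaining} gives $r_i(m)\le C\lambda^2\beta$. Consequently, whenever $r_i(m)>0$, the class $\cG_i$ has a $(d_i,\gamma_i)$-cube for some power of two $d_i\le m$, where
\begin{equation}\label{eq:cubes}
\gamma_i=\frac{c\,r_i(m)}{\lambda^2\sqrt{d_im}}.
\end{equation}

Next we reduce to a common value of $d_i$. Let $T(A)=\max_{j\le k}j\,e_j(A)$. For compact sets,
\begin{equation}\label{eq:subadd}
T(A_1+\cdots+A_s)\le4s\sum_{l=1}^sT(A_l).
\end{equation}
For $j<s$ this follows by adding diameters. For $j\ge s$, adding covers gives $e_j(\sum_lA_l)\le2\sum_le_{\lfloor j/s\rfloor}(A_l)$, which suffices. Group the coordinates by the value of $d_i$. There are at most $C\lambda$ groups, and $\Theta\le T(B(r(m)))$. By \eqref{eq:cubes} and \eqref{eq:subadd}, some group $I$, with common value $d$, satisfies
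\begin{equation}\label{eq:group}
T_0\sqrt{dm}\ge c\lambda^{-4}\Theta,\qquad T_0=T(B(\gamma)),
\end{equation}
where $\gamma$ has entries $\gamma_i$ on $I$ and zero elsewhere.

For $i\notin I$, fix a function in $\cG_i$ and a point in $\cX_i$. For $t\le d$, let $z^t\in\prod_i\cX_i$ consist of these fixed points and the $t$th points of the cubes for $i\in I$. Let $V_t\subset\bbR^K$ be the product of the fixed function values and the pairs $\{a_t^-,a_t^+\}$ of the cubes. For any choice of $v^t\in V_t$, $t\le d$, there is an $f\in\cF$ with $f(z^t)-v^t\in B(\eta\gamma)$ for all $t$, and hence with $\|f(z^t)-v^t\|\le\eta T_0$.

Each $V_t$ is a translate of the vertex set $V$ of a box $B(b)$ with $b\ge\gamma$. Applying \eqref{eq:subadd} to
\[
B(b)=2^{-1}V+\cdots+2^{-6}V+2^{-6}B(b)
\]
gives $T(B(b))\le28\,T(V)+\frac{28}{64}T(B(b))$, so $T(V_t)\ge T_0/50$. Thus for some $j_t\le k$, the set $V_t$ contains points $v_\sigma$, indexed by $\sigma\in\{0,1\}^{j_t}$, with pairwise distances at least $\delta_t=T_0/(50j_t)$. Note that $\eta T_0\le\delta_t/4$.

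For each $t\le d$, include in the sample $j_t$ blocks, each consisting of $n_t=\lfloor n/(dj_t)\rfloor$ copies of $z^t$. Since $dj_t\le mk\le n$, we have $n_t\ge m/(2d)$. On the $l$th of these blocks, use the $1$-Lipschitz function
\[
v\mapsto\operatorname{dist}\big(v,\{v_\sigma:\sigma_l=0\}\big),\quad\text{clipped to }[\delta_t/4,\,3\delta_t/4].
\]
Within distance $\delta_t/4$ of $v_\sigma$, this function equals $\delta_t/4+\sigma_l\delta_t/2$. At any unused positions of the sample, use the zero function. The class realizes every combination of high and low values on the blocks, so Khintchine's inequality gives
\[
\Rad(\phi\circ\cF;x_{1:n})\ge\sum_{t=1}^dj_t\cdot\frac{\delta_t}4\sqrt{\frac{n_t}2}\ge\frac{T_0\sqrt{dm}}{400}.
\]
The result follows from \eqref{eq:group}.
\end{proof}

These results also identify the best inequality of the form \eqref{eq:fr}, which uses only the complexities at sample size $n$. Write $\odot$ for the coordinatewise product, let $g$ be a standard Gaussian vector in $\bbR^K$, and define
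\[
\omega(a)=\En\|g\odot a\|,\qquad
\Gamma(r)=\inf\big\{\omega(a)\,\|b\|_2:\ r=a\odot b,\ \ a,b\in[0,\infty)^K\big\}.
\]
Quantities of this form also arise in experimental design \citep{katz2020}. Taking $b=(1,\ldots,1)$ shows that $\Gamma(r)\le\sqrt K\,\En\|g\|\cdot\max_ir_i$.

\begin{corollary}\label{cor:gaussian}
In the setting of Theorem~\ref{thm:main},
\[
\Rad(\phi\circ\cF;x_{1:n})\le\Ot(L)\cdot\Gamma(r(n)).
\]
Conversely, for every norm, every $r\in[0,\infty)^K$ and every $n\ge K$, there are a class $\cF$ of constant functions with $r(n)=r$ and $1$-Lipschitz functions $\phi_t$ such that $\Rad(\phi\circ\cF;x_{1:n})\ge\Omt(\Gamma(r))$.
\end{corollary}
\begin{proof}
The dual Sudakov inequality \citep{pajor1986} states that the image of the Euclidean unit ball under a matrix $A$ has $e_k\le C\En\|Ag\|/\sqrt k$. If $r=a\odot b$, then $B(r)$ lies in this image for $A=\|b\|_2\operatorname{diag}(a)$. Hence
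\begin{equation}\label{eq:sudakov}
\sqrt k\,e_k(B(r))\le C\,\Gamma(r)\qquad\text{for all }k.
\end{equation}
By \eqref{eq:growth}, $r(m)\le2r(n)/\sqrt k$ when $km\le n$. So $\Theta_n(\cF)\le C\,\Gamma(r(n))$, which proves the upper bound.

For the converse we may delete the zero entries of $r$. Let $\beta_m=\En|\eps_1+\cdots+\eps_m|\in[\sqrt{m/2},\sqrt m]$, and let $\cF$ consist of the constants in $B(r/\beta_n)$. This is a product class with $r(m)=r\beta_m/\beta_n$, so $\Theta_n(\cF)\ge\frac12\sqrt K\,\tau_K(r)$. By Theorem~\ref{thm:lower}, it suffices to show that $\Gamma(r)\le\Ot(\sqrt K\,\tau_K(r))$.

Apply Lemma~\ref{lem:subgaussian} with $k=K$ to the norm $v\mapsto\|r\odot v\|$, and put $b_i=\sqrt{1+p_i}$. The vector $Y=(\eps_i/b_i)_i$ lies in $Q$ and satisfies \eqref{eq:mgf}. Using \eqref{eq:tau} on the exceptional event, we get $\En\|r\odot Y\|\le\Ot(\tau_K(r))$. Passing from signs to Gaussians gives $\omega((r_i/b_i)_i)\le\Ot(\tau_K(r))$. Since $\|b\|_2\le\Ot(\sqrt K)$, the claim follows.
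\end{proof}

For $\ell_p$ with $p\ge1$, the quantity $\omega(a)$ lies between $c\|a\|_p$ and $C\sqrt\lambda\|a\|_p$. By H\"older's inequality, $\Gamma(r)$ then equals $\|r\|_{2p/(2+p)}$ up to logarithms. This recovers \eqref{eq:fr} and shows that it is optimal for every vector of complexities.

We can also verify the table in the introduction. Suppose that $e_k(Q)\le CA\min\{1,\sqrt{k_0/k}\}$ for all $k$, and that $e_{k_0}(Q)\ge cA$. If all coordinate classes equal $\cG$ and $n\ge k_0$, then $\Theta_n$ is of order $Ak_0\Rad_{\lfloor n/k_0\rfloor}(\cG)$, by subadditivity for $k\le k_0$ and by \eqref{eq:growth} for $k\ge k_0$. Its largest ratio to $\Rad_n(\cG)$ is of order $A\sqrt{k_0}$.
\begin{itemize}
\item For $\ell_p$, comparing volumes shows that $e_k(Q)$ is of order $K^{1/p}2^{-k/K}$, so $(A,k_0)=(K^{1/p},K)$.
\item For the injective norm $\sup\{\langle v,u_1\otimes\cdots\otimes u_q\rangle:\|u_j\|_2\le1\}$ with $q$ fixed, we have $(A,k_0)=(\sqrt K,D)$, with constants depending on $q$. The upper estimate follows from \eqref{eq:sudakov} and $\En\|g\|=O(\sqrt D)$. The lower estimate comes from the tensors $u\otimes\mathbf 1\otimes\cdots\otimes\mathbf 1$ with $u\in[-1,1]^D$. The case $q=2$ is the spectral norm.
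\item For the maximal partial sum, $e_1(Q)=2K$ and $\En\|g\|\le2\sqrt K$, so $(A,k_0)=(K,1)$.
\end{itemize}

\subsection{Extension to empirical Rademacher complexity}

Our last result determines the price of using empirical complexities in Corollary~\ref{cor:gaussian}. The function $\Gamma$ is positively homogeneous, so its least concave majorant on $[0,\infty)^K$ is
\[
\oGamma(r)=\sup\Big\{\sum_l\Gamma(r^l):\ r=\sum_lr^l,\ \ r^l\in[0,\infty)^K\Big\},
\]
where the sums are finite. The supremum is finite because $\Gamma(r)\le\sqrt K\sum_ir_i\|\mathbf e_i\|$, where $\mathbf e_i$ is the $i$th basis vector.

\begin{theorem}[Empirical contraction inequality]\label{thm:empirical}
In the setting of Theorem~\ref{thm:main}, let $\hat r_i=\Rad(\cF|_i;x_{1:n})$. Then
\[
\Rad(\phi\circ\cF;x_{1:n})\le C\lambda^3\cdot L\cdot\oGamma(\hat r).
\]
Conversely, for every norm, every $r\in[0,\infty)^K$ and every $n\ge K(K+1)$, there are a class, a sample and $1$-Lipschitz functions with $\hat r=r$ and $\Rad(\phi\circ\cF;x_{1:n})\ge\Omt(\oGamma(r))$.
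\end{theorem}

For $\ell_\infty$ we have $\Gamma(r)=\|r\|_2$ and $\oGamma(r)=\|r\|_1$ up to logarithms, which is the gap in Proposition 1 of \citet{foster2019}. For the spectral norm, $\oGamma(1,\ldots,1)\ge cD^2$, so the factor $D^{3/2}$ cannot be obtained with empirical complexities.

\begin{proof}
For the lower bound, choose a decomposition with $\sum_l\Gamma(r^l)\ge\oGamma(r)/2$. By Carath\'eodory's theorem for cones, $K+1$ terms suffice. For each $l$, take the construction of Corollary~\ref{cor:gaussian} for $r^l$ with sample size $K$, and place it at a separate point of the domain. Allow the values at different points to be chosen independently, and fill the rest of the sample with a point at which all functions vanish. The complexities of the coordinates and of the composition both add over these blocks, which proves the claim.

For the upper bound, assume $L=1$. A coordinate with $\hat r_i=0$ does not depend on $f$ on the sample and can be deleted. We may then take a supergradient $u$ of $\oGamma$ at $\hat r$. By homogeneity,
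\[
U:=\langle u,\hat r\rangle=\oGamma(\hat r),\qquad\Gamma(z)\le\langle u,z\rangle\quad\text{for all }z\ge0.
\]
We claim that
\begin{equation}\label{eq:type}
\omega(a)\le\|u\odot a\|_2\qquad\text{for all }a.
\end{equation}
The argument is modeled on the factorization theorem of \citet{lozanovskii1969}. Since $\omega$ is a norm that is invariant under sign changes, we may assume that $a\ge0$ and $\omega(a)=1$, and choose $y\ge0$ with $\langle y,a\rangle=1$ and $\langle y,\cdot\rangle\le\omega(\cdot)$. Then $\pi=y\odot a$ is a probability vector. Put $z=a\odot\sqrt\pi$. For any nonnegative factorization $z=a'\odot b'$, the AM--GM inequality over the support of $\pi$ gives
\[
\omega(a')\|b'\|_2\ge\Big(\sum_i\pi_i\frac{a_i'}{a_i}\Big)\Big(\sum_i\pi_i\frac{(b_i')^2}{\pi_i}\Big)^{1/2}\ge\prod_i\Big(\frac{a_i'b_i'}{a_i\sqrt{\pi_i}}\Big)^{\pi_i}=1.
\]
Hence $1\le\Gamma(z)\le\sum_iu_ia_i\sqrt{\pi_i}\le\|u\odot a\|_2$, which proves \eqref{eq:type}.

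In particular, $\|\mathbf e_i\|\le Cu_i$. Together with symmetrization and Kahane's inequality, \eqref{eq:type} also shows that independent centered variables $\zeta_i$ satisfy
\begin{equation}\label{eq:variance}
\En\|\zeta\odot a\|^2\le C\sum_iu_i^2a_i^2\,\En\zeta_i^2.
\end{equation}

By Sudakov's minoration \citep[Chapter 3]{ledoux1991} and the comparison of Gaussians with signs, for each $d\ge1$ the restriction of $\cF|_i$ to the sample has a Euclidean cover of radius $C\hat r_i\sqrt{\lambda/d}$ and size at most $e^d$. Its diameter is at most $C\hat r_i$ by Khintchine's inequality. Form the decomposition \eqref{eq:levels} with these covers, and measure sequences in the norm $(\sum_t\|v(t)\|^2)^{1/2}$. By the triangle inequality over the coordinates, $\cF$ has diameter at most $CU$, and the remainder $f-f^s$ has norm at most $CU\sqrt{\lambda/s}$.

To cover the increments $f^d-f^{d/2}$, keep coordinate $i$ independently with probability
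\[
q_i=\min\Big\{1,\ \frac sd\cdot\frac{u_i\hat r_i}U\Big\}.
\]
Multiply it by $1/q_i$ if it is kept, and replace it by zero otherwise. By \eqref{eq:variance}, the expected squared error is at most
\[
C\sum_{i:\,q_i<1}\frac{u_i^2}{q_i}\cdot\frac{\lambda\hat r_i^2}d\le\frac{C\lambda U^2}s.
\]
With probability at least $3/4$, at most $4s/d$ coordinates are kept, and each ranges over at most $e^{2d}$ sequences. Markov's inequality thus gives a random cover, and hence a cover, of radius $CU\sqrt{\lambda/s}$ and size at most $e^{Cs}$. Adding over $d$ and applying the $\phi_t$, we may use \eqref{eq:chaining} with $\beta=C\lambda^{3/2}U$ and $h=C\lambda$. This gives the stated bound.
\end{proof}

\end{document}
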